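\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Prewhitening Calibrates All Correlation Tests of Cross-Sectional Independence in Fixed-Order Gaussian Autoregressive Panels Exactly When $n=o(T^{2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sample correlation matrix of the residuals from $n$ separate least-squares autoregressions, each fitted to $T$ observations. The units are independent stationary Gaussian autoregressions of fixed order, with their own coefficients and with spectral densities uniformly bounded above and away from zero. For large $n$ and $T$, the total variation distance between the law of this matrix and its law for i.i.d.\ Gaussian data is of exact order $\min\{1,n/T^{2}\}$. Critical values computed for i.i.d.\ data are therefore asymptotically correct for all tests based on the matrix at once if and only if $n=o(T^{2})$. The upper bound is nonasymptotic. It allows fixed effects, cross-sectionally independent predetermined Gaussian regressors, and a slowly growing lag order. In particular, it covers autoregressions of infinite order with uniformly geometric decay when $n\le T^{2-\epsilon}$. For fixed order and $n=o(T^{2})$, every such test also keeps its i.i.d.\ power against error correlation matrices at Frobenius distance $O(T^{-1/2})$ from the identity.
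\end{abstract}

\section{Introduction}

Most tests of cross-sectional independence are functions of the $n\times n$ sample correlation matrix. Examples are the sum of its squared entries (Breusch and Pagan, 1980; Schott, 2005), its largest off-diagonal entry (Jiang, 2004), its extreme eigenvalues (Bao, Pan, and Zhou, 2012), and its linear spectral statistics (Gao, Han, Pan, and Yang, 2017). These null distributions were derived for observations that are independent over time.

Serial correlation has been handled one statistic at a time. Baltagi, Kao, and Peng (2016) treat the sum of the correlations. Wang, Liu, Feng, and Ma (2023) treat their maximum, under a common temporal covariance and $n\asymp T$. Loubaton, Rosuel, and Vallet (2025) allow unit-specific spectra in two frequency-domain tests, with $n\asymp T^{a}$ and $1/2<a<7/9$. Our starting point is Hounyo, Kao, and Kim (2026), who find the centering and scaling of the LM statistic for Gaussian panels with $n\asymp T$. Their theory needs a temporal covariance that is known and shared by all units. They leave open feasible inference, heterogeneous dynamics, and fixed effects, and their simulations show that plugging in estimates can distort the size substantially.

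We ask whether one feasible operation restores the i.i.d.\ null distribution of every statistic. The natural candidate is to fit an autoregression to each unit and correlate the residuals. For two series, Haugh (1976) shows that such prewhitening gives the same limit as the true innovations. In a large panel there is reason for doubt. The number of estimated coefficients grows with $n$, and each fit leaves a mark on the residual autocorrelations that does not fade as $T$ grows (Box and Pierce, 1970; Durbin, 1970). Existing analyses of residual-based tests, such as Pesaran, Ullah, and Yamagata (2008) and Huang, Li, and Yao (2025), control the estimation effect for particular statistics.

We control it for the whole matrix. Let $\widehat R$ be the residual correlation matrix of independent Gaussian autoregressions of fixed order, with spectral densities uniformly bounded above and away from zero. Let $F_{n,N}$ be the i.i.d.\ null law, where $N$ is $T$ less the number of deterministic terms. We prove that, for large $n$ and $T$,
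\[
\dtv\{\law(\widehat R),F_{n,N}\}\asymp\min\{1,n/T^{2}\}.
\]
When $n=o(T^{2})$, every null limit theorem for the i.i.d.\ Gaussian correlation matrix therefore holds for $\widehat R$ with no correction. Under proportional growth the error in any rejection probability is $O(T^{-1})$. The constant in the upper bound is polynomial in the lag order, so sufficiently smooth spectra of unknown form are covered as well.

Total variation approximations of Wishart matrices by Gaussian and related ensembles are studied by Bubeck, Ding, Eldan, and R\'acz (2016), Ch\'etelat and Wells (2019), and Brennan, Bresler, and Huang (2022). They concern $n=o(T)$ and involve no estimated parameters. Our proof combines three known devices: the second-moment method for mixtures (Ingster and Suslina, 2003), averaging over rotations (as in Onatski, Moreira, and Hallin, 2013), and the formula for the density of an estimator in terms of its estimating equation (Skovgaard, 1990). The new step shows that the overlap between the law of a residual vector and a random rotation of that law fluctuates only at order $T^{-2}$, with exponential moments on that scale.

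Section 2 gives the model, Section 3 the null results, and Section 4 the result on power. Section 5 concludes. All proofs are in the Appendix.

\section{Model and Residual Correlation Matrix}

\subsection{Model Specification}

For $i=1,\dots,n$ and $t=1,\dots,T$, let
\begin{equation}\label{eq:model}
y_{it}=\alpha_i'd_t+\beta_i'x_{it}+\sigma_i\varepsilon_{it},\qquad \sigma_i>0 .
\end{equation}
The vector $d_t\in\mathbb R^{q}$ collects nonrandom terms common to all units, and the $T\times q$ matrix with rows $d_t'$ has rank $q$. The case $q=0$ corresponds to known zero means, and $d_t=1$ to fixed effects. The vector $x_{it}\in\mathbb R^{p}$, $p\ge1$, is random. All coefficients are unknown and unit-specific. The leading case is the autoregression, in which $x_{it}=(y_{i,t-1},\dots,y_{i,t-p})'$ and $p$ initial values are observed. We put $N=T-q$ and assume $N>p$.

\subsection{Hypothesis and Statistics}

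The null hypothesis $H_0$ is that the $n$ processes $(x_{it},\varepsilon_{it})_{t}$ are mutually independent. For autoregressions this is independence of the $n$ series. Let $\widehat e_i\in\mathbb R^{T}$ be the least-squares residual vector of unit $i$ in \eqref{eq:model}. With $|\cdot|$ the Euclidean norm, define
\[
\widehat R=(\widehat r_{ij}),\qquad \widehat r_{ij}=\frac{\widehat e_i'\widehat e_j}{|\widehat e_i|\,|\widehat e_j|}.
\]
The benchmark $F_{n,N}$ is the law of the uncentered sample correlation matrix of $N$ independent $N(0,I_n)$ observations. Equivalently, it is the law of the Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^{N}$. It has no unknown parameters. We write $\law(\cdot)$ for a law and $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$.

\subsection{Assumptions}

The symbol of a stationary series with autocovariances $\gamma_h$ is $\sum_h\gamma_he^{\ii h\omega}$, that is, $2\pi$ times its spectral density.

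\begin{assumption}[Gaussian predetermined regressors]
For each $i$, $x_{it}=\Xi_id_t+x^{\circ}_{it}$ with $\Xi_i$ nonrandom, and $(x^{\circ}_{it},\varepsilon_{it})_{t\in\mathbb Z}$ is a centered stationary Gaussian process. The error $\varepsilon_{it}$ has variance one and is independent of $\{x^{\circ}_{is},\varepsilon_{i,s-1}:s\le t\}$.
\end{assumption}

\begin{assumption}[Bounded spectra and no collinearity]
For some $K\ge\max\{1,q\}$ and all $i$, each coordinate of $x^{\circ}_{it}$ has a symbol bounded by $K$, and $\Var(x_{it})\succeq K^{-1}I_p$.
\end{assumption}

The third assumption is used only for the lower bound.

\begin{assumption}[Feedback]
$|\Cov(x_{it},\varepsilon_{i,t-1})|\ge K^{-1}$ for all $i$.
\end{assumption}

\begin{remark}
Stationary Gaussian AR($p$) series with arbitrary means and with symbols in $[K^{-1},K]$ satisfy all three assumptions with $d_t=1$. For the third, $\Cov(y_{i,t-1},\varepsilon_{i,t-1})=\sigma_i\ge K^{-1/2}$. The true orders may differ across units and may be smaller than $p$. Since $\widehat R$ is scale invariant, the bounds need only hold after each unit is rescaled.
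\end{remark}

\section{Main Results}

\subsection{Null distribution}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c$ such that, under Assumptions 1--2 and $H_0$, for all $n$ and $T$,
\[
\dtv\{\law(\widehat R),F_{n,N}\}\le(2pK)^{c}\,\frac{n}{T^{2}} .
\]
\end{theorem}

\begin{corollary}[All tests at once]
Under the same conditions, if a test based on a correlation matrix has size $\alpha$ under $F_{n,N}$, then its null rejection probability when applied to $\widehat R$ is within $(2pK)^{c}n/T^{2}$ of $\alpha$.
\end{corollary}

The corollary is immediate from the definition of $\dtv$. It places no condition on the statistic, and critical values can always be simulated from $F_{n,N}$. For example, with $p$ and $K$ fixed and $T/n\to\lambda_0\in(0,\infty)$, Schott's (2005) theorem gives
\[
\frac{\Tr(\widehat R^{2})-n-n(n-1)/N}{2\sqrt{n(n-1)(N-1)/\{N^{2}(N+2)\}}}\overset{d}{\longrightarrow}N(0,1).
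\]
The Gumbel, Tracy--Widom, and Gaussian limits for the other statistics in the first paragraph of Section 1 carry over in the same way, under the growth conditions of the original results together with $n=o(T^2)$.

\begin{remark}[Why the rate is $n/T^{2}$]
The matrix $\widehat R$ is unchanged when all residual vectors are rotated together. The mark left by estimation can therefore be detected only through features that survive an unknown rotation. The normal equations are quadratic forms in the errors, and their correlation with a randomly rotated copy is of order $T^{-1}$. In the second moment of the likelihood ratio, this correlation enters only through its square or with another factor $T^{-1}$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions 1--3 and $H_0$, there are $c_1>0$ and $n_0$, depending only on $(p,K)$, such that for $n,T\ge n_0$,
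\[
\dtv\{\law(\widehat R),F_{n,N}\}\ge c_1\min\{1,n/T^{2}\}.
\]
For fixed $(p,K)$ and $T\to\infty$, the distance tends to zero if and only if $n/T^{2}\to0$, and it tends to one if $n/T^{2}\to\infty$.
\end{theorem}

The lower bound holds for every admissible array of coefficients. It includes the case in which autoregressions are fitted to white noise.

\subsection{Dynamics of unknown form}

\begin{corollary}[Long autoregressions]\label{cor:sieve}
Let the $n$ series $y_{it}$ be independent, stationary, and Gaussian, with arbitrary means and symbols in $[K^{-1},K]$. Let $\phi_{ik}$ be their AR($\infty$) coefficients and $r_p=\max_i\sum_{k>p}|\phi_{ik}|$. If an AR($p$) with intercept is fitted to each series, then
\[
\dtv\{\law(\widehat R),F_{n,T-1}\}\le(8pK^{3})^{c}\frac{n}{T^{2}}+4K^{2}\sqrt{nT}\,r_p .
\]
\end{corollary}

Let $K$ and $\epsilon>0$ be fixed and $n\le T^{2-\epsilon}$. If $r_p$ decays geometrically, uniformly in $n$, the bound vanishes with $p=\lceil(\log T)^{2}\rceil$. This covers ARMA series of unknown bounded orders whose roots stay uniformly away from the unit circle. If $r_p=O(p^{-a})$ with $a>3c/\epsilon$, the bound vanishes with $p=\lceil T^{\epsilon/(2c)}\rceil$.

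\section{Power of Residual-Based Tests}

Let $P_0$ be a null law and $U$ a positive definite $n\times n$ correlation matrix. With $\varphi_U$ the $N(0,U)$ density and $\varepsilon_{\cdot t}=(\varepsilon_{1t},\dots,\varepsilon_{nt})'$, define $P_U$ by
\[
\frac{dP_U}{dP_0}=\Lambda=\prod_{t=1}^{T}\frac{\varphi_U(\varepsilon_{\cdot t})}{\varphi_{I_n}(\varepsilon_{\cdot t})}.
\]
Under $P_U$ the errors in periods $1,\dots,T$ have correlation matrix $U$. The initial conditions and the conditional law of the regressors given the past are as under $P_0$. Let $F^{U}_{n,N}$ be the law of the uncentered sample correlation matrix of $N$ independent $N(0,U)$ observations.

\begin{theorem}[Contiguous alternatives]\label{thm:power}
Let $P_0$ satisfy Assumptions 1--2 with $(p,K)$ fixed. If $T\to\infty$, $n/T^{2}\to0$, and $T\|U-I_n\|_F^{2}=O(1)$, then under $P_U$,
\[
\dtv\{\law(\widehat R),F^{U}_{n,N}\}\to0 .
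\]
\end{theorem}

Against these alternatives every test has the asymptotic power it would have with i.i.d.\ data, whatever the autoregressive coefficients. When $n\asymp T$, they are closer to the null than the local alternatives of Hounyo et al.\ (2026), which Theorem \ref{thm:power} does not cover.

\section{Conclusion and Discussion}

For Gaussian autoregressions of fixed order, prewhitening by least squares reduces the null theory of every correlation-based test to the i.i.d.\ case, and it does so exactly when $n=o(T^{2})$. No test-specific correction for serial correlation, heterogeneity, or estimation error is needed in that range.

The proofs use Gaussianity throughout. We have not optimized the exponent $c$, and Corollary \ref{cor:sieve} does not reach all absolutely summable autocovariances. Comparing the $np$ fitted slopes with the dimension of the rotation group suggests the rate $np/T^{2}$, but we have not proved this. Total variation equivalence under noncontiguous alternatives is also open.

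\section*{References}
\begingroup
\setlength{\leftskip}{2em}\setlength{\parindent}{-2em}\setlength{\parskip}{0.25\baselineskip}\small

Baltagi, B. H., Kao, C., \& Peng, B. (2016). Testing cross-sectional correlation in large panel data models with serial correlation. \textit{Econometrics}, 4(4), 44.

Bao, Z., Pan, G., \& Zhou, W. (2012). Tracy--Widom law for the extreme eigenvalues of sample correlation matrices. \textit{Electronic Journal of Probability}, 17(88).

Box, G. E. P., \& Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \textit{Journal of the American Statistical Association}, 65, 1509--1526.

Brennan, M., Bresler, G., \& Huang, B. (2022). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

Breusch, T. S., \& Pagan, A. R. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. \textit{Review of Economic Studies}, 47, 239--253.

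Bubeck, S., Ding, J., Eldan, R., \& R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \textit{Random Structures \& Algorithms}, 49, 503--532.

Ch\'etelat, D., \& Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \textit{Annals of Statistics}, 47, 2639--2670.

Durbin, J. (1970). Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \textit{Econometrica}, 38, 410--421.

Eaton, M. L. (1989). \textit{Group invariance applications in statistics}. Institute of Mathematical Statistics.

Gao, J., Han, X., Pan, G., \& Yang, Y. (2017). High dimensional correlation matrices: The central limit theorem and its applications. \textit{Journal of the Royal Statistical Society B}, 79, 677--693.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: A univariate residual cross-correlation approach. \textit{Journal of the American Statistical Association}, 71, 378--385.

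Hounyo, U., Kao, C., \& Kim, M. S. (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

Huang, Z., Li, Z., \& Yao, J. (2025). Unified and robust tests for cross sectional independence in large panel data models. \textit{Electronic Journal of Statistics}, 19, 4867--4913.

Ingster, Yu. I., \& Suslina, I. A. (2003). \textit{Nonparametric goodness-of-fit testing under Gaussian models}. Springer.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \textit{Annals of Applied Probability}, 14, 865--880.

Loubaton, P., Rosuel, A., \& Vallet, P. (2025). Correlation tests and sample spectral coherence matrix in the high-dimensional regime. arXiv:2501.04371.

Meckes, E. S. (2019). \textit{The random matrix theory of the classical compact groups}. Cambridge University Press.

Onatski, A., Moreira, M. J., \& Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \textit{Annals of Statistics}, 41, 1204--1231.

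Pesaran, M. H., Ullah, A., \& Yamagata, T. (2008). A bias-adjusted LM test of error cross-section independence. \textit{Econometrics Journal}, 11, 105--127.

Rudelson, M., \& Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability}, 18(82).

Schott, J. R. (2005). Testing for complete independence in high dimensions. \textit{Biometrika}, 92, 951--956.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \textit{Annals of Statistics}, 18, 779--789.

Wang, H., Liu, B., Feng, L., \& Ma, Y. (2023). Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation. arXiv:2309.08543.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:upper}}

We write $\|\cdot\|$ for the operator norm and $\sv_j$ for the $j$th largest singular value.

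\subsection{Reduction to a standard form}

Call a pair $(\varepsilon,X)$, with $X$ of size $N\times p$, \emph{$\kappa$-regular} if $\kappa\ge\max\{2,p\}$ and the following hold. The columns of $X$ are $X_h=A_h\varepsilon+D_h\zeta$, where $\varepsilon\sim N(0,I_N)$ and $\zeta\sim N(0,I_{pN})$ are independent, and
\begin{equation}\label{eq:regular}
\E X'X=NI_p,\qquad \|A_h\|,\ \|D_h\|,\ |\Tr A_h|,\ |\Tr A_hA_l|\le\kappa\quad\text{for all }h,l .
\end{equation}
Write $A(\delta)=\sum_h\delta_hA_h$ and $D(\delta)=\sum_h\delta_hD_h$. Let $\mathbb S=\{v\in\mathbb R^N:|v|^{2}=N\}$, with uniform law $\nu$. Define
\begin{equation}\label{eq:resid}
\delta=(X'X)^{-1}X'\varepsilon,\qquad e=\varepsilon-X\delta=(1+\eta)v,\quad v\in\mathbb S,\ \eta>-1,\qquad\theta=(\delta,\eta).
\end{equation}

Throughout this appendix, $M$ denotes a quantity $\kappa^{C}$, where the absolute constant $C$ may change at each occurrence. Constants implicit in $O(\cdot)$ are absolute. The condition $n\le N^{2}/M$ below, with a large enough exponent, lets us assume that $N$ and $N^2/n$ exceed each of the finitely many powers of $\kappa$ that arise in the proof.

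\begin{proposition}\label{prop:main}
Let $\mu_1,\dots,\mu_n$ be the laws of $v$ for $n$ $\kappa$-regular pairs, with $n\le N^{2}/M$. There are laws $\bar\mu_i$, each determined by the $i$th pair and satisfying $\dtv(\mu_i,\bar\mu_i)\le N^{-10}$, with the following property. If $v_i\sim\bar\mu_i$ independently, the matrix $(v_i'v_j/N)$ has a density $L$ with respect to $F_{n,N}$, and
\[
\|L-1\|_{L^{2}(F_{n,N})}\le Mn/N^{2}.
\]
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} For $c$ large the bound is trivial unless $T\ge2pK^{3}$, in which case $N\ge T/2$. Let the $T\times N$ matrix $H$ have orthonormal columns orthogonal to the deterministic terms. Fix a unit. Let $W$ be the $T\times p$ matrix with rows $x^{\circ\prime}_{it}$, let $\varepsilon^{*}=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$, and put $X=H'W$ and $\varepsilon=H'\varepsilon^{*}$. Then $\widehat e_i=\sigma_iHe$, so $\widehat r_{ij}=v_i'v_j/N$.

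Gaussian regression gives $X_h=A_h\varepsilon+D_h\zeta$ with $A_h=H'A_h^{*}H$ and $A_h^{*}=\E W_h\varepsilon^{*\prime}$. Since $\|\Var(W_h)\|\le K$, the matrices $A_h^{*}$, $A_h$, and $D_h$ have norm at most $\sqrt K$. By Assumption 1, $A_h^{*}$ is strictly lower triangular, so $\Tr A_h^{*}=\Tr A_h^{*}A_l^{*}=0$. As $I_T-HH'$ is a projection of rank $q$,
\[
|\Tr A_h|\le q\sqrt K,\qquad|\Tr A_hA_l|\le3qK,\qquad \E X'X\succeq(T/K-pqK)I_p\succeq\frac{N}{2K}I_p .
\]
Multiplying $X$ on the right by $(\E X'X/N)^{-1/2}$ leaves $e$ unchanged. It makes the pair $\kappa$-regular with $\kappa$ a fixed power of $2pK$. Proposition \ref{prop:main} bounds the distance by $Mn/N^{2}+nN^{-10}$ when $n\le N^{2}/M$. Otherwise the theorem is trivial for $c$ large.\done

\subsection{Proof of Proposition \ref{prop:main}}

Steps 1--5 concern one pair. We repeatedly use an elementary fact.

\smallskip\noindent(S) \emph{A matrix with at most $MN$ columns, norm at most $M$, and squared Frobenius norm at least $N/M$ has, for a larger $M$, at least $N/M$ singular values above $1/M$.}

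\medskip\noindent\emph{Step 1: Truncation.} Apply the Hanson--Wright inequality (Rudelson and Vershynin, 2013) to the entries of $N^{-1}(X,\varepsilon)'(X,\varepsilon)-I_{p+1}$, whose means are $O(\kappa/N)$. Outside an event of probability $M\exp(-N^{1/5}/M)$, this matrix has norm at most $N^{-2/5}/4$, and then $|\theta|\le N^{-2/5}$. In particular, the Gram determinant of $(X,\varepsilon)$ is a nonzero polynomial, so \eqref{eq:resid} is defined almost surely.

Fix a continuous $\chi$ with values in $[0,1]$, equal to one for $|\theta|\le N^{-2/5}$ and zero for $|\theta|\ge2N^{-2/5}$. Let $\bar\mu$ be the law of $v$ after reweighting by $\chi(\theta)$ and normalizing. Then $\dtv(\mu,\bar\mu)\le1-\E\chi(\theta)\le N^{-10}$.

\medskip\noindent\emph{Step 2: An integral formula for the overlap.} Since $\bar\mu$ need not have a density, we perturb the normal equations. For $0<t\le1$ and an independent $\xi\sim N(0,I_p)$, replace $\delta$ in \eqref{eq:resid} by $(X'X)^{-1}(X'\varepsilon-\sqrt t\,\xi)$. Then $X'e=\sqrt t\,\xi$. Let $\mu^{t}$ be the law of $v$ after reweighting by $\chi(\theta)\exp(\delta'X'e)$ and normalizing. By dominated convergence, $\mu^{t}\to\bar\mu$ weakly as $t\to0$.

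Given $(\varepsilon,\zeta)$, the vector $\delta$ has density $\det(X'X)\varphi_{tI_p}(X'e)$. For $\theta$ in the support of $\chi$ we can solve for $\varepsilon$:
\[
\varepsilon=\{I-A(\delta)\}^{-1}\{e+D(\delta)\zeta\},\qquad e=(1+\eta)v .
\]
Write $X_\theta(v,\zeta)$ for the resulting $X$. It is linear in $(v,\zeta)$ and is defined for all $v\in\mathbb R^{N}$. Change variables from $\varepsilon$ to $e$, pass to polar coordinates, and use $|\varepsilon|^{2}=|e|^{2}+2\delta'X'e+|X\delta|^{2}$. The $\nu$-density $m_t(v)$ of $\mu^{t}$ is then proportional to
\begin{equation}\label{eq:density}
\int\chi(\theta)j(\theta)\,\E_\zeta\big[\det(X'X/N)\,\exp(-|X\delta|^{2}/2)\,\varphi_{tI_p}(X'e)\big]\,d\theta,
\end{equation}
where $X=X_\theta(v,\zeta)$ and
\[
j(\theta)=\frac{(1+\eta)^{N-1}\exp\{-N(\eta+\eta^{2}/2)\}}{\det\{I-A(\delta)\}} .
\]
Let $O$ be Haar distributed on $SO(N)$ and define the overlap
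\[
f_t(O)=\int m_t(v)m_t(Ov)\,\nu(dv),\qquad\text{so that}\quad\E f_t(O)=1 .
\]

We write $f_t$ as an integral in $k=4p+3$ dimensions. Let $w=(\theta,\tilde\theta,\omega)$, with $\omega=(s,\tilde s,r)\in\mathbb R^{p}\times\mathbb R^{p}\times\mathbb R$. Now let $g=(v,\zeta,\tilde\zeta)$ be a standard Gaussian vector of dimension $(2p+1)N$. Put $X=X_\theta(v,\zeta)$, $\tilde X=X_{\tilde\theta}(Ov,\tilde\zeta)$, $e=(1+\eta)v$, and $\tilde e=(1+\tilde\eta)Ov$. Define symmetric matrices $\mathbf B$ and $\mathbf Q$ by
\[
g'\mathbf Bg=|X\delta|^{2}+|\tilde X\tilde\delta|^{2},\qquad
\tfrac12g'\mathbf Qg=s'X'e+\tilde s'\tilde X'\tilde e+r|v|^{2}.
\]
Let $\mathbf P=I+\mathbf B-\ii\mathbf Q$ and $\mathbf Y=N^{-1}\operatorname{diag}(X'X,\tilde X'\tilde X)$, and set
\begin{align*}
\mathcal I_O(w)&=j(\theta)j(\tilde\theta)\exp(-\ii rN)\,\E_g\big[\det(\mathbf Y)\exp\{-g'(\mathbf P-I)g/2\}\big]\\
&=j(\theta)j(\tilde\theta)\exp(-\ii rN)\,\det(\mathbf P)^{-1/2}\,b_O(w).
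\end{align*}
Here $b_O(w)$ is the expectation of $\det\mathbf Y$ computed by Wick's formula with the complex covariance $\mathbf P^{-1}$. With $c_k=\sqrt8\,(N/2\pi)^{k/2}$, put
\[
f^{*}(O)=c_k\int\chi(\theta)\chi(\tilde\theta)\,\mathcal I_O(w)\,dw,\qquad
F(O)=c_k\int\chi(\theta)\chi(\tilde\theta)\,|\mathcal I_O(w)|\,dw .
\]

Formula \eqref{eq:density} extends $m_t$ continuously to $\mathbb R^{N}$, with polynomial growth. For Gaussian $v$, the measure $\E[m_t(v)m_t(Ov);\,|v|^{2}\in\cdot\,]$ has a continuous density on $(0,\infty)$, whose value at $N$ is a constant multiple of $f_t(O)$. Apply Fourier inversion to this density and to the two factors $\varphi_{tI_p}$. Whenever $F(O)<\infty$,
\begin{equation}\label{eq:overlap}
f_t(O)=C_t\,c_k\int\chi(\theta)\chi(\tilde\theta)\exp\{-t(|s|^{2}+|\tilde s|^{2})/2\}\,\mathcal I_O(w)\,dw .
\end{equation}
The constant $C_t$ is free of $O$. It depends on $t$ only through the normalization of $\mu^{t}$, so it tends to some $C_0\in(0,\infty)$. Thus $0\le f_t\le C_tF$ and $f_t\to f:=C_0f^{*}$ on $\{F<\infty\}$.

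\medskip\noindent\emph{Step 3: The modulus of the integrand.} Let $\theta$ and $\tilde\theta$ lie in the support of $\chi$. By \eqref{eq:regular},
\[
\log j(\theta)=-N\eta^{2}+O(M|\theta|+MN|\theta|^{3})=-N\eta^{2}+O(1).
\]
Also $0\preceq\mathbf B\preceq I$ and $\Tr\mathbf B\ge N(|\delta|^{2}+|\tilde\delta|^{2})/2$. The Hermitian part of $\mathbf P$ dominates $I$, so $\|\mathbf P^{-1}\|\le1$, and Wick's formula gives $|b_O(w)|\le M^{p}\le\exp(M)$. Factoring $(I+\mathbf B)^{1/2}$ out of both sides of $\mathbf P$ yields
\begin{equation}\label{eq:modulus}
|\mathcal I_O(w)|\le\exp\{M-N(|\theta|^{2}+|\tilde\theta|^{2})/8\}\prod_j\{1+\sv_j(\mathbf Q)^{2}/4\}^{-1/4}.
\end{equation}

The matrix $\mathbf Q$ is linear in $\omega$ and has norm at most $M|\omega|$. It is within $MN^{-2/5}|\omega|$ in norm of its value $\mathbf Q_0$ at $\theta=\tilde\theta=0$. At that point,
\begin{gather*}
\Cov(X_h'v,X_l'v)=N1\{h=l\}+\Tr A_hA_l,\qquad\Cov(X_h'v,|v|^{2})=2\Tr A_h,\\
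\Cov(X_h'v,\tilde X_l'Ov)=\tfrac12\Tr\{(A_h+A_h')O'(A_l+A_l')O\}=:N\rho_{hl}(O).
\end{gather*}
Consequently
\begin{equation}\label{eq:frob}
\tfrac12\|\mathbf Q_0\|_F^{2}=N\{|s|^{2}+|\tilde s|^{2}+2r^{2}+2s'\rho(O)\tilde s\}+O(M|\omega|^{2}),
\end{equation}
and the last term does not depend on the rotation. Moreover, $\E\rho_{hl}=2\Tr A_h\Tr A_l/N^{2}$.

\medskip\noindent\emph{Step 4: A crude bound on high moments.} We show that
\begin{equation}\label{eq:crude}
\E F(O)^{a}\le\exp(Ma)\qquad\text{for }1\le a\le N^{2}/M .
\end{equation}
Fix $\theta,\tilde\theta$ in the support of $\chi$ and $|\omega|=1$. We claim that for an integer $\ell\ge N/M$, not depending on these parameters,
\begin{equation}\label{eq:small}
P\{\sv_\ell(\mathbf Q)\le x\}\le(Mx)^{N^{2}/M},\qquad x>0 .
\end{equation}
The $(v,v)$ block of $\mathbf Q$ is $B+O'\tilde BO+2rI$, and we call its $(v,\zeta)$ block $E$. The matrices $B,\tilde B,E$ are nonrandom. They are within $MN^{-2/5}$ in norm of $A(s)+A(s)'$, $A(\tilde s)+A(\tilde s)'$, and $D(s)$, respectively. Singular values of blocks are bounded by those of $\mathbf Q$.

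If $|s|$ and $|\tilde s|$ are both below a suitable $1/M$, all singular values of the $(v,v)$ block exceed one, and \eqref{eq:small} holds. Otherwise we may assume $|s|\ge1/M$, by exchanging the two copies and replacing $O$ by $O'$. We have
\[
N|s|^{2}=\|A(s)\|_F^{2}+\|D(s)\|_F^{2},\qquad\|A(s)+A(s)'\|_F^{2}=2\|A(s)\|_F^{2}+O(M).
\]
Hence $\|E\|_F^{2}\ge N/M$ or $\|B\|_F^{2}\ge N/M$. In the first case (S) gives \eqref{eq:small}.

In the second case the absolute eigenvalues of $B$ sum to at least $N/M$, while $|\Tr B|\le MN^{3/5}$. So for some integer $m\in[N/M,N/4]$, the matrix $B$ has $m$ eigenvalues above $1/M$ and $m$ below $-1/M$. The matrix $\tilde B+2rI$ has $m$ eigenvalues that are all nonnegative or all nonpositive. Collect them in a diagonal matrix $\tilde\Delta$, with orthonormal eigenvectors $\tilde G$. Collect the $m$ eigenvalues of $B$ just found with that same sign in $\Delta$, with eigenvectors $G$. Then
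\[
\Psi:=G'(B+O'\tilde BO+2rI)\,O'\tilde G=\Delta V+V\tilde\Delta,\qquad V=G'O'\tilde G .
\]
The matrix $V$ is distributed as an $m\times m$ corner of a Haar matrix. On $\|V\|<1$ its density is
\[
\pi^{-m^{2}/2}\prod_{j=0}^{m-1}\frac{\Gamma\{(N-j)/2\}}{\Gamma\{(N-m-j)/2\}}\,\det(I-VV')^{(N-2m-1)/2}
\]
(Eaton, 1989, Chap.~7), which is at most $N^{m^{2}/2}$. The map $V\mapsto\Psi$ multiplies each entry by a number of modulus at least $1/M$. So $\Psi$ has density at most $(M\sqrt m)^{m^{2}}$, and $\|\Psi\|\le M$.

Let $\ell\le\lceil m/4\rceil$ and $x\le1$. If $\sv_\ell(\mathbf Q)\le x$, then $\Psi$ is within $x$ in norm of a matrix of rank at most $m/4$ and norm at most $M$. Such matrices are products of two bounded factors with at most $m^{2}/4$ entries each. They therefore have an $x$-net, in operator norm, of size $(M/x)^{m^{2}/2}$. An operator-norm ball of radius $2x$ lies in a Frobenius ball of radius $2x\sqrt m$, so its volume is at most $(Cx/\sqrt m)^{m^{2}}$. The probability is thus at most $(Mx)^{m^{2}/2}$, which proves \eqref{eq:small}.

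Keep only the first $\ell$ factors in \eqref{eq:modulus} and integrate over the length of $\omega$. For $y>0$, the substitution $x=\sqrt N\,yu$ and Bernoulli's inequality give
\[
N^{(2p+1)/2}\int_0^\infty u^{2p}(1+u^{2}y^{2}/4)^{-\ell/4}\,du\le\exp(M)\,y^{-(2p+1)} .
\]
Hence $F(O)$ is at most $\exp(M)$ times the average of $\sv_\ell(\mathbf Q)^{-(2p+1)}$ under a nonrandom probability measure on $(\theta,\tilde\theta,\omega)$ with $|\omega|=1$. Jensen's inequality and \eqref{eq:small} give \eqref{eq:crude}. In particular, $F<\infty$ almost surely, and $\E f=1$ by dominated convergence.

\medskip\noindent\emph{Step 5: Expansion for typical rotations.} We construct a variable $Z=Z(O)\ge0$ with $\E\exp(Z^{2}/M)\le2$ and a constant $c_*=1+O(M/N)$ such that
\begin{equation}\label{eq:expansion}
|f^{*}(O)-c_*|\le M(1+Z^{2})/N^{2}\qquad\text{on }\mathcal G=\{Z\le N/M_0\}.
\end{equation}
Here $M_0$ is a sufficiently large power of $\kappa$.

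\smallskip(a) \emph{Dependence on $O$.} All the matrices above extend analytically to a complex ball $|w|\le1/M$ on which $\|\mathbf P-I\|\le1/2$. They depend on $O$ through multiplication by $\operatorname{diag}(O,I,I)$ and its transpose. Call a function of $O$ \emph{stable} if it is bounded by $M$ and is $M/\sqrt N$-Lipschitz in the Frobenius norm. Any matrix $\mathbf A$ of the size of $\mathbf P$ satisfies $N^{-1}|\Tr\mathbf A|\le MN^{-1/2}\|\mathbf A\|_F$. So $N^{-1}\log\det\mathbf P$ is stable, uniformly on the ball. So are the entries of $\bar{\mathbf Y}$, the Wick mean of $\mathbf Y$. We have $\bar{\mathbf Y}=I$ at $w=0$, and we shrink the ball until $\|\bar{\mathbf Y}-I\|\le1/(10p)$.

Expand $\det\{I+\bar{\mathbf Y}^{-1}(\mathbf Y-\bar{\mathbf Y})\}$ by degree. The part of degree $j\le2p$ is a signed sum of at most $(2p)^{j}$ products of $j$ centered quadratic forms, whose matrices have norm at most $M/N$. Wick's formula writes the mean of such a product as a sum over permutations without fixed points. Each cycle contributes a power of two times a trace, and there are at most $j/2$ cycles. The mean of the part of degree $j$ thus vanishes for $j=1$. For $j\ge2$ it is bounded by $M^{j}N^{-\lceil j/2\rceil}$ and has Lipschitz constant at most $M^{j}N^{-\lceil j/2\rceil-1/2}$. Summing over $j$,
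\[
b_O(w)=\det(\bar{\mathbf Y})\{1+\beta_O(w)/N\},\qquad\text{with }\beta_O(w)\text{ stable}.
\]

\smallskip(b) \emph{Phase and amplitude.} The linear part of $\log j(\theta)+\log j(\tilde\theta)-\ii rN-\frac12\log\det\mathbf P$ is
\[
-\eta-\tilde\eta+\Tr A(\delta+\tilde\delta+\ii s+\ii\tilde s).
\]
Its coefficients are $O(M)$ and nonrandom. Let $a_O(w)$ be this linear part plus $\log b_O(w)$, and write
\[
\mathcal I_O(w)=\exp\{Nh_O(w)+a_O(w)\},\qquad h_O(0)=0,\quad\nabla h_O(0)=0 .
\]
By Cauchy's estimates, the derivatives of $h_O$ and $a_O$ of each fixed order are stable on half the ball.

The quadratic part of $-\frac12\log\det\mathbf P$ is that of $-\frac12\Tr\mathbf B+\frac{\ii}{2}\Tr\mathbf Q-\frac14\|\mathbf Q_0\|_F^{2}$. The first term contributes $-N(|\delta|^{2}+|\tilde\delta|^{2})/2$. The second contributes $\ii\{2\eta\Tr A(s)+\Tr A(s)A(\delta)\}$ and the same expression with tildes. Together with \eqref{eq:frob} and the expansion of $\log j$, this gives
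\begin{equation}\label{eq:hess}
-\nabla^{2}h_O(0)=\mathcal H_0+\mathcal H_1/N+\varrho(O).
\end{equation}
Here $\mathcal H_0$ is diagonal, with entries $2$ for $\eta,\tilde\eta,r$ and $1$ elsewhere. The matrix $\mathcal H_1$ is nonrandom, with $\|\mathcal H_1\|\le M$. The matrix $\varrho(O)$ has $\rho(O)$ and its transpose in the two $(s,\tilde s)$ blocks and is zero elsewhere. The key point is that $\Tr(\mathcal H_0^{-1}\varrho)=0$.

Let $\mathbf J(O)$ list $\beta_O(0)$, the derivatives of $h_O$ at zero of orders two to four, and those of $a_O$ of orders zero to two. It has at most $M$ coordinates, all stable. Put $Z=N|\mathbf J-\E\mathbf J|$. A real $l$-Lipschitz function on $SO(N)$ deviates from its mean by more than $x$ with probability at most $2\exp\{-Nx^{2}/(Cl^{2})\}$ (Meckes, 2019, Thm.~5.17). Hence $\E\exp(Z^{2}/M)\le2$. Also $\|\varrho\|\le M(1+Z)/N$, so $\|\varrho\|\le1/(4k)$ on $\mathcal G$.

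\smallskip(c) \emph{Laplace's method.} Let $O\in\mathcal G$. By \eqref{eq:frob} and (S), the product in \eqref{eq:modulus} is at most $(1+|\omega|^{2}/M)^{-N/M}$. The region $|w|>N^{-2/5}$ therefore contributes at most $\exp(M\log N-N^{1/5}/M)\le N^{-2}$ to $f^{*}$.

On the remaining region both cutoffs equal one. Substitute $w=z/\sqrt N$ and consider
\[
\Phi(\tau,z)=\exp\{\tau^{-2}h_O(\tau z)+a_O(\tau z)\},\qquad|\tau|\le N^{-1/2},\quad|z|\le N^{1/10},
\]
which is smooth at $\tau=0$. By \eqref{eq:hess} and the derivative bounds, for $j\le4$,
\[
|\partial_\tau^{j}\Phi(\tau,z)|\le M(1+|z|)^{12}\exp\{-(1-1/k)z'\mathcal H_0z/2\}.
\]
Since $(1-1/k)^{-k/2}\le2$, the right side has integral at most $M$ against $\sqrt8\,(2\pi)^{-k/2}dz$. Expand $\Phi(N^{-1/2},z)$ in $\tau$ through order three. As $\Phi(-\tau,-z)=\Phi(\tau,z)$, the terms of orders one and three integrate to zero. Extending the other two integrals to $\mathbb R^{k}$ costs $O(N^{-2})$. Thus
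\[
f^{*}(O)=\Big\{1+\frac{\beta_O(0)}N\Big\}\det\Big\{I+\mathcal H_0^{-1}\Big(\frac{\mathcal H_1}N+\varrho\Big)\Big\}^{-1/2}+\frac{\mathcal A(\mathbf J)}N+O\Big(\frac M{N^{2}}\Big),
\]
where $\mathcal A(\mathbf J)=\sqrt2\,(2\pi)^{-k/2}\int\partial_\tau^{2}\Phi(0,z)\,dz$. This is a Gaussian integral of a polynomial, and it depends on $O$ only through $\mathbf J$. Differentiation under the integral shows that $\mathcal A$ and its gradient are bounded by $M$ on the ball of radius $1/M_0$ about $\E\mathbf J$.

Replacing $\beta_O(0)$ and $\mathbf J$ by their means therefore costs $O(MZ/N^{2})$. Because $\Tr(\mathcal H_0^{-1}\varrho)=0$, the determinant factor equals
\[
1-\frac{\Tr(\mathcal H_0^{-1}\mathcal H_1)}{2N}+O\Big(\frac{M(1+Z^{2})}{N^{2}}\Big).
\]
This proves \eqref{eq:expansion}.

\medskip\noindent\emph{Step 6: Assembly.} We have $f=C_0f^{*}\ge0$ and $\E f=1$. By \eqref{eq:expansion}, $f^{*}\ge1/2$ with probability at least $1/2$, so $C_0\le4$. Since $P(\mathcal G^{c})\le2\exp(-N^{2}/M)$, the Cauchy--Schwarz inequality and \eqref{eq:crude} give
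\begin{equation}\label{eq:bad}
\E[(1+f)^{n};\mathcal G^{c}]\le\exp(Mn-N^{2}/M)\le N^{-10}.
\end{equation}
Taking expectations in \eqref{eq:expansion} now shows that $C_0c_*=1+O(M/N^{2})$. Hence $|f-1|\le M(1+Z^{2})/N^{2}$ on $\mathcal G$. On that event we use
\[
f^{n}\le1+n(f-1)+n^{2}(f-1)^{2}\exp(n|f-1|).
\]
The linear term has mean $O(nN^{-10})$ on $\mathcal G$, by $\E f=1$ and \eqref{eq:bad}. The last term has mean at most $Mn^{2}/N^{4}$ there, by the exponential moment of $Z^{2}$. So $\E f^{n}\le1+Mn^{2}/N^{4}$.

Restore the unit index. Let $Q_t$ be the law of $(Ov_1,\dots,Ov_n)$, where the $v_i\sim\mu_i^{t}$ and the Haar matrix $O$ are independent. Fubini's theorem and H\"older's inequality give
\[
\int\Big(\frac{dQ_t}{d\nu^{\otimes n}}\Big)^{2}d\nu^{\otimes n}=\E\prod_{i=1}^{n}f_{i,t}(O)\le\prod_{i=1}^{n}(\E f_{i,t}^{n})^{1/n}.
\]
By \eqref{eq:overlap}, \eqref{eq:crude}, and dominated convergence, the right side has a limit of at most $1+Mn^{2}/N^{4}$ as $t\to0$. The laws $Q_t$ converge weakly to the corresponding law built from the $\bar\mu_i$. By weak compactness in $L^{2}$, the limit has a density with the same bound on its second moment. The Gram matrix is unaffected by $O$, and its density with respect to $F_{n,N}$ is a conditional expectation of that density. Jensen's inequality completes the proof.\done

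\section{Proof of Theorem \ref{thm:lower}}

Here $c_0$ and $C$ are positive constants that depend only on $(p,K)$ and may change between occurrences. We take $T$ large and use the standard form of Appendix A. All $o(1)$ terms are uniform over units.

\medskip\noindent\emph{Step 1: The effect of estimation on one unit.} Let $J^{*}$ be the $T\times T$ matrix with $1/2$ on the two diagonals next to the main one and zeros elsewhere. Put $J=H'J^{*}H$. Then $\|J\|\le1$, $\Tr J=O(1)$, and $2\|J\|_F^{2}=N+O(1)$.

Let $\gamma=2\E X'J\varepsilon/N$. Before $X$ is normalized, this vector equals $\Cov(x_{it},\varepsilon_{i,t-1})+O(N^{-1})$. Assumptions 2 and 3 therefore give $c_0\le|\gamma|\le C$ after normalization. Outside an event of probability $C\exp(-c_0N^{1/5})$, both $N^{-1}(X,\varepsilon)'(X,\varepsilon)$ and $N^{-1}X'J\varepsilon$ are within $N^{-2/5}$ of their means. Expanding $e'Je$ then gives
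\[
|v'Jv-(\varepsilon'J\varepsilon-\gamma'X'\varepsilon)|\le CN^{-2/5}(|\varepsilon'J\varepsilon|+|X'\varepsilon|).
\]
On the exceptional event we use $|v'Jv|\le N$. The forms $\varepsilon'J\varepsilon$ and $X'\varepsilon$ have bounded means, and
\[
\Var(\varepsilon'J\varepsilon)=N+O(1),\qquad\Cov(X'\varepsilon,\varepsilon'J\varepsilon)=N\gamma,\qquad\Var(X'\varepsilon)=NI_p+O(1).
\]
So $(v'Jv)^{2}/N$ has mean $1-|\gamma|^{2}+o(1)$ under $\mu_i$, and hence under $\bar\mu_i$. This is the variance reduction found by Durbin (1970). Under $\nu$ the same variable has mean $1+o(1)$ and bounded variance.

Let $\mathcal P\subset L^{2}(\nu)$ be the space of polynomials of degree at most four with $\nu$-mean zero. We have found $\psi\in\mathcal P$, the same for all units, with $\|\psi\|_2=1$ and $\int\psi\,d\bar\mu_i\ge c_0$.

\medskip\noindent\emph{Step 2: A statistic that detects it.} Let $\mathcal K$ be the reproducing kernel of $\mathcal P$. By rotation invariance, $\mathcal K(v_1,v_2)$ is a polynomial of degree at most four in $v_1'v_2/\sqrt N$. Under $\nu\otimes\nu$ its conditional means vanish, and $\|\mathcal K\|_2^{2}=\dim\mathcal P\le CN^{4}$. The moments of $v_1'v_2/\sqrt N$ converge to those of $N(0,1)$, so equivalence of norms on quartic polynomials gives $\|\mathcal K\|_4\le CN^{2}$.

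The statistic $S=\sum_{i<j}\mathcal K(v_i,v_j)$ is a function of the Gram matrix. Under $F_{n,N}$ it has mean zero, and two applications of Burkholder's inequality give $\|S\|_4\le CnN^{2}$.

Let $\psi_i=\int\mathcal K(\cdot,v)\,\bar\mu_i(dv)\in\mathcal P$. By Step 1, $\|\sum_i\psi_i\|_2\ge c_0n$. Proposition \ref{prop:main}, applied to two copies of unit $i$, gives
\[
\|\psi_i\|_2^{2}=\iint\mathcal K\,d\bar\mu_i\,d\bar\mu_i\le CN^{-2}\|\mathcal K\|_2\le C .
\]
Let $n_1=\lfloor N^{2}/M\rfloor$ be the largest size allowed in the proposition. For $C\le n\le n_1$,
\[
\int(L-1)S\,dF_{n,N}=\frac12\Big\{\Big\|\sum_i\psi_i\Big\|_2^{2}-\sum_i\|\psi_i\|_2^{2}\Big\}\ge c_0n^{2}.
\]
By H\"older's inequality, the left side is at most $\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|S\|_4$. Since $\|L-1\|_2\le Cn/N^{2}$, we obtain $\|L-1\|_1\ge c_0n/N^{2}$. Returning from the $\bar\mu_i$ to the $\mu_i$ changes the distance by at most $nN^{-10}$.

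\medskip\noindent\emph{Step 3: Larger $n$.} If $n>n_1$, a principal submatrix of order $n_1$ is already at distance at least $c_0$ from its benchmark. There are $\lfloor n/n_1\rfloor$ disjoint such submatrices, independent under both laws. The Hellinger affinity of each with its benchmark is bounded away from one, and affinities multiply. The distance therefore tends to one if $n/T^{2}\to\infty$. The stated equivalence follows from the lower bound and Theorem \ref{thm:upper}.\done

\section{Proof of Corollary \ref{cor:sieve}}

We may assume $p\le T$ and $4K^{2}\sqrt{nT}\,r_p\le1$. Fix a unit, with innovation variance $\sigma^{2}\ge K^{-1}$. Compare it with the stationary Gaussian AR($p$) that has the same mean and the same autocovariances at lags $0,\dots,p$. Let that process have coefficients $\phi^{(p)}$ and innovation variance $\sigma_p^{2}\le K$. Since $\phi^{(p)}$ defines the best linear predictor of order $p$,
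\[
K^{-1}\sum_k(\phi_k^{(p)}-\phi_k)^{2}\le\sigma_p^{2}-\sigma^{2}\le\Var\Big(\sum_{k>p}\phi_ky_{t-k}\Big)\le Kr_p^{2}.
\]
The $p$ initial values have the same law under both processes. Each later observation adds at most $\frac12\log(\sigma_p^{2}/\sigma^{2})\le K^{2}r_p^{2}/2$ to the Kullback--Leibler divergence of the true law from the approximation. By Pinsker's inequality, the two panels are within $K\sqrt{nT}\,r_p/2$ in total variation.

The display also gives $\sum_k|\phi_k^{(p)}-\phi_k|\le(1+K\sqrt p)\,r_p\le1/(2K)$. As $|1-\sum_k\phi_ke^{\ii k\omega}|\ge1/K$, the approximating process has a symbol bounded by $4K^{3}$. The covariance matrix of $p$ consecutive values is unchanged, so it dominates $K^{-1}I_p$. Theorem \ref{thm:upper} applies to the approximating panel with $4K^{3}$ in place of $K$, and the triangle inequality completes the proof.\done

\section{Proof of Theorem \ref{thm:power}}

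Expectations are under $P_0$ unless marked otherwise. Put $E=U-I_n$, and let $\varepsilon_i^{*}\in\mathbb R^{T}$ be the error vector of unit $i$. We have $\E\Lambda^{2}=\det(I-E^{2})^{-T/2}=O(1)$. Write $U^{-1}=I-E+E^{2}U^{-1}$. The quadratic form arising from the last term has variance $O(T\|E\|_F^{4})=o(1)$, so
\[
\log\Lambda=\sum_{i<j}U_{ij}\,\varepsilon_i^{*\prime}\varepsilon_j^{*}-\frac T4\|E\|_F^{2}+o_{P}(1).
\]

Let $u_i=Hv_i-\varepsilon_i^{*}$. In the notation of \eqref{eq:resid} for unit $i$,
\[
|u_i|\le|(I-HH')\varepsilon_i^{*}|+2|X\delta|+\big||\varepsilon|-\sqrt N\big|.
\]
On the high-probability event in Step 1 of Appendix A, $|X\delta|^{2}\le2|X'\varepsilon|^{2}/N$, and $|X\delta|\le|\varepsilon|$ always. Hence $\E|u_i|^{2}=O(1)$ uniformly in $i$. By independence across units, the variables
\[
N\widehat r_{ij}-\varepsilon_i^{*\prime}\varepsilon_j^{*}=u_i'\varepsilon_j^{*}+\varepsilon_i^{*\prime}u_j+u_i'u_j,\qquad i<j,
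\]
have bounded second moments. They are orthogonal for distinct pairs, because each $(\varepsilon_i^{*},u_i)$ has a symmetric law. Their sum with weights $U_{ij}$ thus has second moment $O(\|E\|_F^{2})=o(1)$. Define
\[
\lambda(R)=\exp\Big(N\sum_{i<j}U_{ij}r_{ij}-\frac T4\|E\|_F^{2}\Big).
\]
Then $\Lambda-\lambda(\widehat R)=o_P(1)$. The same argument applies to the correlation matrix $R^{\circ}$ of the vectors $H'\varepsilon_i^{*}$. That matrix has law $F_{n,N}$ under $P_0$ and $F^{U}_{n,N}$ under $P_U$.

Fix $b>0$. For $R\in\{\widehat R,R^{\circ}\}$, uniformly over measurable $\psi$ with values in $[0,1]$,
\[
\big|\E_U\psi(R)-\E[\min\{\lambda(R),b\}\psi(R)]\big|\le\E\Lambda^{2}/b+o(1).
\]
The truncated expectations for $\widehat R$ and $R^{\circ}$ differ by at most $b$ times the null distance in Theorem \ref{thm:upper}, which tends to zero. Let $T\to\infty$ and then $b\to\infty$.\done

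\end{document}
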